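# Unitary Channel Testing Under an Arbitrary Noise Symmetry

Claude

*Autonomous unpublished manuscript*

**Abstract.** We test whether a black box is $\varepsilon_1$-close to a target unitary or $\varepsilon_2$-far from it in diamond distance, assuming only that its noise is covariant under a known group. Let $m_1,m_2,\dots$ be the multiplicities of the group's irreducible representations, and put $m=\sum_i m_i$ and $M=\sum_i m_i^2$. At error probability $\delta$, we show that $O\big((M+m\ln(1/\delta))\,\varepsilon_2/(\varepsilon_2-\varepsilon_1)^2\big)$ queries suffice. We also show that $\Omega\big(m\ln(1/\delta)\,\varepsilon_2/(\varepsilon_2-\varepsilon_1)^2\big)$ are necessary, even with unrestricted quantum memory. The bounds match in every parameter when the multiplicities are bounded, and for every group when $\delta$ is small enough. For $\varepsilon_1=0$ the complexity is always $\Theta(m\ln(1/\delta)/\varepsilon_2)$. The theorem of Ghosh, Jackson and Datta for depolarizing noise is the case $m=M=1$. With no assumption on the noise, we obtain $O\big(d^2\varepsilon_2/(\varepsilon_2-\varepsilon_1)^2\big)$ queries in dimension $d$ at constant $\delta$.

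---

Fault-tolerance thresholds constrain the diamond distance between a physical gate and its ideal counterpart [1], a quantity that average fidelities determine poorly [2]. Comparing a gate with a threshold is a *tolerant* testing problem, since an acceptable gate is still noisy.

Ghosh, Jackson and Datta [3] solved this problem for global depolarizing noise. With $\Delta=\varepsilon_2-\varepsilon_1$, they proved that $\Theta(\varepsilon_2\ln(1/\delta)/\Delta^2)$ queries are necessary and sufficient for testers that measure after each query. For arbitrary noise, the non-tolerant problem already costs $\Theta(d/\varepsilon^2)$ with such testers and $\Theta(d/\varepsilon)$ with coherent ones [4, 5]. For unitary noise, inverse queries bring both testing and distance estimation down to $\Theta(\sqrt d/\varepsilon)$ [6, 7]. For tolerant testing under arbitrary noise, the best published route we know is tomography, at $O(d^4/\Delta^2)$ queries [8, 9]. Ref. [3] asks what happens between the easiest and the hardest noise models.

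In this Letter we answer that question for noise models defined by symmetry. Depolarizing noise is covariant under all unitaries, and arbitrary noise under the trivial group. Intermediate groups arise from the hardware or from twirling [10]. We show that the cost of testing is governed by the multiplicities of the group, and that it is independent of the number of qubits exactly when $m$ is bounded. Table I lists examples and Table II compares our bounds with earlier ones. Covariant channels can also be learned [11], but at a much higher known cost. For permutation symmetry on $n$ qubits, learning uses $O(n^{15})$ queries at fixed accuracy, whereas our tolerant tester uses $O(n^3)$.

| Symmetry of the noise on $n$ qubits | Noise allowed includes | $m$ | $M$ |
|---|---|---|---|
| All unitaries | depolarizing [3] | $1$ | $1$ |
| Pauli group | any correlated Pauli noise | $1$ | $1$ |
| $Z$ on $k$ qubits, Paulis on the rest | damping and coherent phase errors on the $k$ qubits | $2^k$ | $2^k$ |
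| Permutations and collective $Z$ rotations | uniform damping and $ZZ$ crosstalk | $\lfloor (n+2)^2/4\rfloor$ | $\lfloor (n+2)^2/4\rfloor$ |
| Permutations | any permutation-symmetric noise | $\lfloor (n+2)^2/4\rfloor$ | $\binom{n+3}{3}$ |
| None | every channel | $2^n$ | $4^n$ |

**Table I.** Examples of noise symmetries. In the first four rows our bounds match for all $\varepsilon_1,\varepsilon_2,\delta$.

| Task | Queries | Source |
|---|---|---|
| Learning, arbitrary noise | $\Theta(d^4/\varepsilon^2)$ | [8, 9] |
| Standard testing, arbitrary noise | $\Theta(d/\varepsilon)$ | [5] |
| Tolerant testing, depolarizing noise | $\Theta(\varepsilon_2/\Delta^2)$ | [3] |
| Standard testing, any symmetry | $\Theta(m/\varepsilon)$ | Theorem 1 |
| Tolerant testing, bounded multiplicities | $\Theta(m\varepsilon_2/\Delta^2)$ | Theorems 2, 3 |
| Tolerant testing, arbitrary noise | $O(d^2\varepsilon_2/\Delta^2)$ | Theorem 2 |

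**Table II.** Query complexities in diamond distance at constant error probability.

Several ingredients are borrowed. For Pauli noise the diamond distance is twice the error probability [12], so that case is an easy extension of Ref. [3]. The optimality of symmetric probes for covariant channels is known [13]. Our standard tester is that of Chen, Wang and Zhang [5] with a symmetry-adapted probe. The tolerant tester uses interference between channels [14, 15], the power-and-root idea of Ref. [16], and Frank–Wolfe iteration [17]. Its sampling rule is in the spirit of best-arm identification [18]. The lower bounds use the simulation argument of Ref. [19] and a progress estimate in the style of Regev and Schiff [20].

The main new difficulty appears when $m>1$. The worst-case input is then unknown, and it must be found to accuracy $\Delta$ at essentially the cost of a single estimate.

*Preliminaries*: Let $\mathcal H\cong\mathbb C^d$ with $d\ge2$. As in Ref. [3], $d_\diamond(\mathcal M,\mathcal N)=\|\mathcal M-\mathcal N\|_\diamond\in[0,2]$. We write $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_2$ for the operator, trace and Hilbert–Schmidt norms. The letters $C,c$ denote positive absolute constants.

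Let $G$ be a compact group of unitaries on $\mathcal H$. A channel $\mathcal N$ is *$G$-covariant* if $\mathcal N(g\rho g^\dagger)=g\mathcal N(\rho)g^\dagger$ for all $g\in G$. Decompose
$$\mathcal H=\bigoplus_i \mathcal V_i\otimes\mathbb C^{m_i},\qquad m=\sum_i m_i,\qquad M=\sum_i m_i^2,$$
where the $\mathcal V_i$ are inequivalent irreducible representations of dimensions $d_i$. Let $\mathcal A$ be the algebra of block-diagonal $m\times m$ matrices $X=\bigoplus_iX_i$ with blocks of size $m_i$. Put $\widehat X=\bigoplus_i (I_{\mathcal V_i}/d_i)\otimes X_i$. These are exactly the operators that commute with $G$, and $X\mapsto \widehat X$ preserves the trace and the trace norm.

*The problem*: The black box implements $\mathcal N_U\circ\mathcal N$. Here $\mathcal N_U(\rho)=U\rho U^\dagger$ is the known target and $\mathcal N$ is an unknown $G$-covariant channel. No relation between $U$ and $G$ is required. Following Ref. [3], we take the tester's own operations to be ideal. It can therefore undo $U$ after each query, which leaves the following task.

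**Problem 1 (Covariant Channel Testing).** Let $D=d_\diamond(\mathcal N,\mathrm{id})$ and $0<\delta\le1/3$. With error probability at most $\delta$, distinguish between:

- **P1.1** *Standard Testing:* $H_0: D=0$ and $H_1: D\ge\varepsilon$, where $0<\varepsilon\le1$.
- **P1.2** *Tolerant Testing:* $H_0: D\le\varepsilon_1$ and $H_1: D\ge\varepsilon_2$, where $0\le\varepsilon_1<\varepsilon_2\le1$.

*Access Models*: We count the worst-case number $N$ of queries and use two models.

1. *Coherent access.* The tester applies arbitrary quantum operations between queries and has unrestricted quantum memory. This contains the full-access model of Ref. [3]. Our lower bounds hold here.
2. *Sequential access.* Each trial prepares a system and an ancilla, makes $O(1/\varepsilon_2)$ successive queries with known operations between them, and ends in a measurement. Only classical data pass between trials. Our upper bounds hold here.

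Neither model gives access to an inverse or a dilation of the black box. Trials with several queries cannot be avoided in general, because of the $\Omega(d/\varepsilon^2)$ bound of Ref. [4].

*Results*: Our upper bounds start from a formula for $D$. Let $K_k$ be Kraus operators of $\mathcal N$. For $X,Y\in\mathcal A$ define
$$v(X)=\big(\operatorname{Tr}K_k\widehat X\big)_k,\qquad B(X,Y)=\overline{\operatorname{Tr}X}\,\operatorname{Tr}Y-\langle v(X),v(Y)\rangle,$$
and $q(X)=B(X,X)$. Lemma A.1 shows that
$$D=2\max\{q(X):X\in\mathcal A,\ \|X\|_1\le1\}.\tag{1}$$
Define the *gradient* $\Gamma(X)\in\mathcal A$ by $B(X,Y)=\operatorname{Tr}(\Gamma(X)Y)$.

**Theorem 1 (Standard Tester, Optimality).** *For every $G$, Problem P1.1 has query complexity $\Theta(m\ln(1/\delta)/\varepsilon)$, with absolute constants, in both access models.*

*Proof.* Algorithm 1 never errs under $H_0$. Under $H_1$, one of its run lengths detects the noise with probability $\Omega(1/m)$ per trial, as shown in Appendix B.1. The lower bound is Theorem C.1 with $\varepsilon_1=0$. ∎

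> **Algorithm 1: Standard tester**
>
> 1. Let $|\psi\rangle$ purify $\widehat\rho_0$, where $\rho_0=I_m/m$.
> 2. For each power of two $r$ with $1\le r\le1/\varepsilon$, run $\lceil1024\,m\ln(1/\delta)\rceil$ trials. In each, apply $\mathcal N^{\circ r}\otimes\mathrm{id}$ to $|\psi\rangle$ and measure $\{|\psi\rangle\langle\psi|,\,I-|\psi\rangle\langle\psi|\}$.
> 3. Return $H_1$ if the second outcome ever occurs, and $H_0$ otherwise.

**Theorem 2 (Tolerant Tester, Upper Bound).** *For every $G$, Problem P1.2 can be solved with sequential access using*
$$O\!\left(\big(M+m\ln(1/\delta)\big)\frac{\varepsilon_2}{(\varepsilon_2-\varepsilon_1)^2}\right)$$
*queries, with an absolute constant.*

*Proof.* Algorithm 2 calls an estimator, Algorithm 3 in Appendix B.3, which maximizes (1) using noisy gradients. The estimator rests on three facts.

First, if $D\le\eta$, an interferometric trial with $O(1/\eta)$ queries amplifies a block of the gradient by a factor of order $1/\eta$ (Lemmas B.1 and B.2). Second, although $q$ is not concave, it has only one positive direction. The reverse Cauchy–Schwarz inequality then makes $\sqrt q$ converge to its global maximum. Third, gradient samples are reused across iterations, and a block is measured more carefully only after the iteration has put weight on it. This avoids a union bound over blocks or iterations (Lemma B.3).

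Together these give Lemma B.4, from which Appendix B.3 derives the stated bound. ∎

> **Algorithm 2: Tolerant tester**
>
> 1. Put $\eta_a=2^{a+1}\varepsilon_2$ for $a=0,1,\dots$, stopping at the first $a$ with $\eta_a\ge2$.
> 2. Put $\beta_0=\Delta/(6\varepsilon_2)$ and $\tau_0=(\varepsilon_1+\varepsilon_2)/2$. For $a\ge1$ put $\beta_a=1/10$ and $\tau_a=3\eta_a/8$.
> 3. For each $a$, compute $\widetilde D_a=\mathrm{Estimate}(\eta_a,\beta_a,2^{-a-1}\delta)$.
> 4. Return $H_1$ if some $\widetilde D_a>\tau_a$, and $H_0$ otherwise.

**Theorem 3 (Tolerant Tester, Optimality).** *For every $G$, Problem P1.2 requires $\Omega\big(m\ln(1/\delta)\,\varepsilon_2/(\varepsilon_2-\varepsilon_1)^2\big)$ queries, even with coherent access. Hence its complexity is*
$$\Theta\!\left(\frac{m\,\varepsilon_2\ln(1/\delta)}{(\varepsilon_2-\varepsilon_1)^2}\right)$$
*whenever $\max_i m_i=O(\ln(1/\delta))$. This covers bounded multiplicities at every $\delta$, and every group once $\delta\le e^{-\max_i m_i}$.*

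*Proof.* The hard channels leak out of one of $m$ invariant subspaces at a raised rate. The tester's final state is a polynomial in the leakage amplitudes, and the logarithm of its accepted norm is subharmonic. Appendix C uses this to prove the lower bound. The second statement follows from Theorem 2 and $M\le m\max_i m_i$. ∎

*Conclusion and Discussion*: The rate $\varepsilon_2/\Delta^2$ found in Ref. [3] for a one-parameter noise model persists for every symmetry class, including arbitrary noise. Weakening the assumption changes only the prefactor. For every group, the optimal error probability eventually decays with exponent $\Theta(\Delta^2/(m\varepsilon_2))$ per query. Quantum memory across trials improves this exponent by at most a constant factor.

One gap remains. For large multiplicities and moderate $\delta$, our tolerant bounds differ by a factor of up to $\max_i m_i$, and we have not proved that the term $M$ is necessary. Our testers also use an ancilla, which the depolarizing testers of Ref. [3] do not. It would be useful to know for which groups the ancilla can be dropped.

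## Appendix A: Lemmas

### A.1 Distance Lemmas

Let $\Pi_i$ project onto $\mathcal V_i\otimes\mathbb C^{m_i}$. Define $A_k\in\mathcal A$ by $A_{k,i}=d_i^{-1}\operatorname{Tr}_{\mathcal V_i}(\Pi_iK_k\Pi_i)$. Then $v(X)_k=\operatorname{Tr}(A_kX)$. For a density matrix $\rho\in\mathcal A$,
$$\Gamma(\rho)=I-E_\rho,\qquad E_\rho:=\sum_k\overline{\operatorname{Tr}(A_k\rho)}\,A_k.\tag{A1}$$

Let $J_i$ be the isometry that adjoins to a vector in $\mathbb C^{m_i}$ a maximally entangled state of $\mathcal V_i$ and an ancilla. Then $A_{k,i}=J_i^\dagger(K_k\otimes I)J_i$, so $\sum_kA_k^\dagger A_k\le I$.

**Lemma A.1 (Variational formula).** *Equation (1) holds. Moreover, for $X,Y\in\mathcal A$,*
$$\|v(X)\|\le\|X\|_1,\qquad |B(X,Y)|\le D\|X\|_1\|Y\|_1,\qquad\|\Gamma(X)\|\le D\|X\|_1.$$

*Proof.* Define $\tilde v,\tilde B,\tilde q$ on all operators on $\mathcal H$ by the formulas for $v,B,q$ without hats. By the singular value decomposition, every $X$ with $\|X\|_1=1$ equals $\operatorname{Tr}_{\mathcal H'}|\psi\rangle\langle\phi|$ for unit vectors $\psi,\phi\in\mathcal H\otimes\mathcal H'$. Conversely, every operator of this form has trace norm at most 1.

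For such an $X$, and for $Y=\operatorname{Tr}_{\mathcal H'}|\psi'\rangle\langle\phi'|$,
$$\|\tilde v(X)\|^2=\langle\phi|(\mathcal N\otimes\mathrm{id})(|\psi\rangle\langle\psi|)|\phi\rangle,$$
$$\tilde B(X,Y)=\langle\phi'|\big((\mathrm{id}-\mathcal N)\otimes\mathrm{id}\big)(|\psi'\rangle\langle\psi|)|\phi\rangle.$$
This gives the first two inequalities. The third follows by duality.

The diamond distance is attained on a pure input [21, Theorem 3.51]. The operator $|\psi\rangle\langle\psi|-(\mathcal N\otimes\mathrm{id})(|\psi\rangle\langle\psi|)$ is traceless and has at most one positive eigenvalue. Its trace norm is therefore twice its largest eigenvalue. Hence $D=2\max_{\|X\|_1\le1}\tilde q(X)$.

By covariance, $\{g^\dagger K_kg\}$ is another Kraus family of $\mathcal N$, so $\|\tilde v(gXg^\dagger)\|=\|\tilde v(X)\|$. Averaging $X$ over $G$ preserves its trace. By convexity, it increases neither $\|X\|_1$ nor $\|\tilde v(X)\|$. Some maximizer thus commutes with $G$, which proves (1). ∎

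**Lemma A.2 (One probe detects all covariant noise).** *Let $\rho_0=I_m/m$ and $F=\|v(\rho_0)\|^2$. Then $1-F\ge D^2/(16m)$.*

*Proof.* Put $E=E_{\rho_0}$. We have $\operatorname{Tr}E=mF$, and $\|E\|\le\sqrt F$ by Cauchy–Schwarz. Therefore
$$\|I-E\|^2\le\|I-E\|_2^2\le m-2mF+mF=m(1-F).$$
For $\|X\|_1\le1$ we have $|\operatorname{Tr}EX|=|\langle v(\rho_0),v(X)\rangle|\le\|v(X)\|\le1$. It follows that
$$q(X)\le|\operatorname{Tr}X|^2-|\operatorname{Tr}EX|^2\le2\|I-E\|.$$
Now apply (1). ∎

### A.2 Concentration Lemma

Call a random matrix $\Xi$ *$\sigma^2$-subgaussian* if $\mathbb E\exp(\operatorname{Re}\operatorname{Tr}Y^\dagger\Xi)\le\exp(\sigma^2\|Y\|_2^2)$ for all $Y$.

**Lemma A.3 (Sums of subgaussian matrices).** *Let $\Xi_1,\dots,\Xi_\tau$ be adapted $n\times n$ matrices, each $\sigma^2$-subgaussian conditionally on the past. Then, for $y>0$,*
$$\Pr\Big(\max_t\Big\|\sum_{s\le t}\Xi_s\Big\|>y\Big)\le9^{4n}e^{-y^2/(16\tau\sigma^2)},\qquad
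\Pr\Big(\sum_s\|\Xi_s\|^2>y\Big)\le e^{9n\tau-y/(32\sigma^2)}.$$

*Proof.* Take a $\frac14$-net of the unit sphere of $\mathbb C^n$ with at most $9^{2n}$ points. For any matrix $A$, we have $\|A\|\le2\max\operatorname{Re}u^\dagger Aw$, where $u,w$ range over the net. The maximal inequality for exponential supermartingales and a union bound give the first claim.

Integrating that tail bound for a single term gives $\mathbb E[e^{\|\Xi_s\|^2/(32\sigma^2)}\mid\text{past}]\le1+9^{4n}\le e^{9n}$. Iterating this and using Markov's inequality gives the second claim. ∎

## Appendix B: Upper Bounds

### B.1 Standard Tester

Suppose $D\ge\varepsilon$. If $rD\le1/2$, expanding $(\mathrm{id}+(\mathcal N-\mathrm{id}))^r$ gives, as in Ref. [5],
$$d_\diamond(\mathcal N^{\circ r},\mathrm{id})\ge rD-(e^{rD}-1-rD)\ge rD/2.$$
Take $r=1$ if $D>1/2$. Otherwise take the power of two with $1/4<rD\le1/2$. In both cases $r\le1/\varepsilon$ and $d_\diamond(\mathcal N^{\circ r},\mathrm{id})\ge1/8$.

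The channel $\mathcal N^{\circ r}$ is covariant, and the quantity $F$ of Lemma A.2 for this channel is the probability of the first outcome. Each trial of length $r$ therefore gives the second outcome with probability at least $1/(1024m)$. Algorithm 1 thus errs with probability at most $\delta$. It makes at most $(2/\varepsilon)\lceil1024m\ln(1/\delta)\rceil$ queries.

### B.2 Measuring the Gradient

Fix a scale $0<\eta\le4$ and put $r=\max\{1,\lfloor1/(8\eta)\rfloor\}$. Then $r\le4/\eta$ and $1/r\le16\eta$.

**Lemma B.1 (One trial).** *Given a block $i$ and a density matrix $\rho\in\mathcal A$, one trial with at most $r$ queries produces an $m_i\times m_i$ matrix $Z$ with $\mathbb EZ=(E_{\rho,i})^r$. Moreover, $Z-\mathbb EZ$ is $Cm_i$-subgaussian.*

*Proof.* Let $\mathcal K=\mathbb C|\varnothing\rangle\oplus(\mathbb C^{m_i}\otimes\mathbb C^{m_i})$. Define an isometry $J$ from $\mathcal K$ to the system and an ancilla. It sends $|\varnothing\rangle$ to a purification of $\widehat\rho$ and acts as $J_i\otimes I$ on the second summand. The two summands use orthogonal subspaces of the ancilla, so
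$$J^\dagger(K_k\otimes I)J=\operatorname{Tr}(A_k\rho)\oplus(A_{k,i}\otimes I).$$

One step applies $J$, queries the box, and measures $\{JJ^\dagger,I-JJ^\dagger\}$. It aborts on the second outcome and otherwise applies $J^\dagger$. Let $\varsigma$ be the unnormalized state on $\mathcal K$. By (A1), a step multiplies the vector $(\langle ab|\varsigma|\varnothing\rangle)_{ab}$ by $E_{\rho,i}\otimes I$. Starting from $2^{-1/2}\big(|\varnothing\rangle+m_i^{-1/2}\sum_a|aa\rangle\big)$, after $r$ steps we have
$$\langle ab|\varsigma|\varnothing\rangle=\frac{((E_{\rho,i})^r)_{ab}}{2\sqrt{m_i}}.$$

For a matrix $z$ with entries in $\{\pm1,\pm\mathrm i\}$, let $|z\rangle=|\varnothing\rangle+\sum_{ab}z_{ab}|ab\rangle$. Write $\mathbb E_0$ for the uniform average over $z$. Since $\mathbb E_0|z\rangle\langle z|=I$, these vectors define a POVM. Measure it and output $Z=2\sqrt{m_i}\,z$. Output $Z=0$ after an abort.

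The outcome has density $p(z)=\langle z|\varsigma|z\rangle$ with respect to the uniform distribution. Expanding gives $\mathbb E_0[p(z)z_{ab}]=\langle ab|\varsigma|\varnothing\rangle$, which proves the formula for the mean.

For any vector $u$, expansion also gives $\mathbb E_0|\langle z|u\rangle|^4\le2\|u\|^4$. Hence $\mathbb E_0p^2\le2$ by the triangle inequality. For $s\ge1$, the Cauchy–Schwarz and Khintchine inequalities yield
$$\mathbb E|\operatorname{Re}\operatorname{Tr}Y^\dagger Z|^s\le\sqrt2\,\big(\mathbb E_0|2\sqrt{m_i}\operatorname{Re}\operatorname{Tr}Y^\dagger z|^{2s}\big)^{1/2}\le\big(C\sqrt{sm_i}\,\|Y\|_2\big)^s.$$
This moment growth implies the subgaussian bound after centering [22, Proposition 2.5.2 and Lemma 2.6.8]. ∎

**Lemma B.2 (Trackers).** *For each block $i$, integer $R\ge1$ and real $\ell\ge1$, there is a procedure, called an $(R,\ell)$-tracker, with the following properties. It receives up to $4R$ adaptively chosen matrices $X_s\in\mathcal A$ with $\|X_s\|_1\le1$. For each it runs fresh trials and outputs a matrix $\widetilde\Gamma_s$. It makes $O(R^2m_i(m_i+\ell)/\eta)$ queries in total. If $D\le\eta$, its error*
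$$\theta=\max_t\Big\|\sum_{s\le t}\big(\widetilde\Gamma_s-\Gamma(X_s)_i\big)\Big\|$$
*satisfies $\mathbb E(\theta-\eta)_+\le\eta e^{-\ell}$.*

*Proof.* Split the Hermitian and anti-Hermitian parts of $X_s$ into positive and negative parts. This writes $X_s$ as a combination of four density matrices in $\mathcal A$, with coefficients of modulus at most 1. Since $\Gamma$ is antilinear, it suffices to estimate $\Gamma(\rho)_i$ for each of them and combine the results.

For each $\rho$, average a batch of $\nu=\lceil C_0Rm_i(m_i+\ell)\rceil$ outputs of Lemma B.1 to obtain $\bar Z$. The constant $C_0$ is fixed below. There are at most $16R$ batches, which gives the query count. The noise $\Xi=\bar Z-(E_{\rho,i})^r$ is $\sigma^2$-subgaussian with
$$\sigma^2=\frac{C}{C_0R(m_i+\ell)}.$$

If $r=1$, use the estimate $I-\bar Z$, whose error is $-\Xi$. If $r\ge2$, let
$$f(x)=1-(1-x)^{1/r}=\sum_{a\ge1}c_ax^a,\qquad0\le c_a\le\frac1{ra}.$$
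Use the estimate $f(I-\bar Z)$ when $\|I-\bar Z\|\le1/2$, and $0$ otherwise.

To analyze the case $r\ge2$, put $Q=I-(E_{\rho,i})^r$. We have $\|\Gamma(\rho)\|\le\eta$ and $r\eta\le1/8$. Hence $\|Q\|\le e^{1/8}-1<1/4$, and $f(Q)=\Gamma(\rho)_i$ by the power-series calculus. The derivative
$$f'(Q)[\Xi]=\sum_ac_a\sum_{b=0}^{a-1}Q^b\,\Xi\,Q^{a-1-b}$$
is a linear map of norm at most $2/r$, in both the operator and Hilbert–Schmidt norms. We claim that the estimation error equals
$$-f'(Q)[\Xi]+\mathrm{Rem},\qquad\|\mathrm{Rem}\|\le C\|\Xi\|^2/r.$$
If $\|\Xi\|\le1/4$, this follows by expanding the series at $Q-\Xi$, since $\|Q\|+\|\Xi\|\le1/2$. If $\|\Xi\|>1/4$, the estimate and $f(Q)$ both have norm at most $1/r$. Then $\|\mathrm{Rem}\|\le(2+2\|\Xi\|)/r$, which again proves the claim.

For every $r$, each batch thus contributes a conditionally $C\eta^2\sigma^2$-subgaussian term and a remainder of norm at most $C\eta\|\Xi\|^2$. Apply the two parts of Lemma A.3 to these two contributions. For $x\ge1$ we obtain
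$$\Pr(\theta>x\eta)\le9^{4m_i}e^{-cC_0x^2(m_i+\ell)}+e^{144Rm_i-cC_0xR(m_i+\ell)}.$$
For a large enough absolute constant $C_0$, this is at most $e^{-x\ell}$. Integrating over $x\ge1$ finishes the proof. ∎

### B.3 Tolerant Tester

The iteration needs a starting point at which $q$ is positive. We supply one by adding a real coordinate, whose weight will decay geometrically. For a pair $W=(X,\lambda)$, put
$$s(W)=\operatorname{Tr}X+\lambda\eta,\qquad v(W)=v(X).$$
Extend $B$ and $q$ by $B(W,W')=\overline{s(W)}s(W')-\langle v(W),v(W')\rangle$, and identify $X$ with $(X,0)$. For $Y\in\mathcal A$,
$$B(W,Y)=\operatorname{Tr}\big[(\Gamma(X)+\lambda\eta I)Y\big].\tag{B1}$$
If $q(W)\ge0$ and $q(Y)\ge0$, we have the reverse Cauchy–Schwarz inequality
$$|B(W,Y)|\ge|s(W)||s(Y)|-\|v(W)\|\|v(Y)\|\ge\sqrt{q(W)q(Y)}.\tag{B2}$$
The last step is the elementary inequality $(aa'-bb')^2\ge(a^2-b^2)(a'^2-b'^2)$.

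> **Subroutine Stage$(w,R,L)$**, for $w=(X,\lambda)$ with $\|X\|_1\le1$, and $L\ge1$
>
> 1. Put $\pi_i=m_i(m_i+L)/(M+mL)$. For $j\ge0$, tracker $(i,j)$ is an $(R,L+j)$-tracker for block $i$, with *quota* $3R\,2^j\pi_i$. Open tracker $(i,0)$ for every $i$. The *current* tracker of a block is the last one opened.
> 2. Set $W_0=Rw$ and feed $X$ to the current trackers $R$ times.
> 3. For $t=0,\dots,3R-1$, build a matrix $S_t$ from pieces of total weight 1, by repeating (a)–(c).
>    - (a) For each $i$, let $\Lambda_i$ be $R\lambda\eta I$ plus the sum of the outputs of its current tracker. Choose $i$ maximizing $\|\Lambda_i\|$. Choose $T$ supported on block $i$ with $\|T\|_1=1$ and $\operatorname{Tr}(\Lambda_iT)=\|\Lambda_i\|$.
>    - (b) Let $\mu$ be the smaller of the weight still missing from $S_t$ and the unused quota of that tracker. Add $\mu T$ to $S_t$ and charge $\mu$ to the quota.
>    - (c) If the quota is exhausted, open the block's next tracker and feed it the whole sequence of matrices fed so far.
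>
>    Then set $W_{t+1}=W_t+S_t$ and feed $S_t$ to the current trackers.
> 4. Return $w'=W_{3R}/(4R)$.

The output has the form $w'=(X',\lambda/4)$ with $\|X'\|_1\le1$. Write $q_*=D/2$ for the maximum in (1).

**Lemma B.3 (One stage).** *Stage always makes $O(R^2(M+mL)/\eta)$ queries. Suppose that $\eta/2\le D\le\eta$, that $R\ge2^{11}$, and that $q(w)\ge(1-\alpha)^2q_*$ with $0\le\alpha\le1/2$. Then, with probability at least $1-6e^{-L}$,*
$$q(w')\ge\big(1-\alpha/4-96/R\big)^2q_*.$$

*Proof.* *Query count.* The total weight charged is $3R$, so the exhausted trackers satisfy $\sum2^j\pi_i\le1$. Tracker $(i,j+1)$ is opened only when $(i,j)$ is exhausted. Since $\sum_i\pi_i=1$, the opened trackers satisfy $\sum2^j\pi_i\le3$. In particular, step 3 terminates. As $m_i+L+j\le2^j(m_i+L)$, tracker $(i,j)$ costs $O(2^j\pi_iR^2(M+mL)/\eta)$ queries. Summing proves the first claim.

*Quality of the directions.* For the analysis, imagine that all trackers run from the start, and that the subroutine reads each one only after opening it. This does not change the distribution of what it reads, because every batch is a fresh experiment determined by the matrix fed in. Lemma B.2 then applies to every tracker. Let $\theta_{ij}$ be the error of tracker $(i,j)$ and put $x_{ij}=(\theta_{ij}-\eta)_+$. Then $\mathbb Ex_{ij}\le\eta e^{-L-j}$.

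Fix a maximizer $Y$ of (1) and put $y_i=\|Y_i\|_1$, so that $\sum_iy_i\le1$. Consider a piece $\mu T$ of $S_t$ charged to tracker $(i,j)$. By (B1) and the choice of $i$,
$$\operatorname{Re}B(W_t,T)\ge\|\Lambda_i\|-\eta-x_{ij},$$
$$\|\Lambda_i\|\ge\sum_{i'}y_{i'}\|\Lambda_{i'}\|\ge|B(W_t,Y)|-\eta-\sum_{i',j'}y_{i'}x_{i'j'}.$$
Sum over the pieces and use the quotas. We obtain $\operatorname{Re}B(W_t,S_t)\ge|B(W_t,Y)|-\xi_t$, where $\xi_t\ge0$ and
$$\sum_t\xi_t\le3R\Big(2\eta+\sum_{i,j}(2^j\pi_i+y_i)\,x_{ij}\Big).$$
The inner sum has expectation at most $\eta e^{-L}\sum_j(2^j+1)e^{-j}\le6\eta e^{-L}$. By Markov's inequality, $\sum_t\xi_t\le9R\eta$ with probability at least $1-6e^{-L}$. We assume this event from now on.

*Growth of $q$.* Put $g_t=2\xi_t+2\eta$. Since $\eta\le4q_*$,
$$\sum_tg_t\le24R\eta\le96Rq_*.$$
Whenever $q(W_t)>0$, write $u_t=\sqrt{q(W_t)}$. Using (B2), $q(S_t)\ge-\eta$ and $q_*\le\eta$, we get
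$$q(W_{t+1})=q(W_t)+2\operatorname{Re}B(W_t,S_t)+q(S_t)\ge(u_t+\sqrt{q_*})^2-g_t.\tag{B3}$$
We show by induction that $q(W_t)>0$ and
$$u_t\ge(1-\alpha)R\sqrt{q_*}+t\sqrt{q_*}-\frac4{R\sqrt{q_*}}\sum_{s<t}g_s.\tag{B4}$$
This holds at $t=0$ by assumption. If it holds at $t$, then $u_t\ge(R/2-384)\sqrt{q_*}\ge R\sqrt{q_*}/4$. Hence $g_t\le96Rq_*<u_t^2$, and the right side of (B3) is positive. The inequality $\sqrt{a^2-g}\ge a-g/a$, valid for $0\le g\le a^2$, now gives (B4) at $t+1$.

At $t=3R$, (B4) gives $u_{3R}\ge((4-\alpha)R-384)\sqrt{q_*}$. Dividing by $4R$ proves the lemma. ∎

> **Algorithm 3: Estimate$(\eta,\beta,\delta)$**
>
> 1. Put $h_*=\lceil\log_2(15/\beta)\rceil$, $R_h=2^{11+h}$ and $L_h=\ln(1/\delta)+3+h_*-h$. Set $w=(I_m/m,\,1)$.
> 2. For $h=0,\dots,h_*-1$, replace $w$ by Stage$(w,R_h,L_h)$. Write the final $w$ as $(X,\lambda)$.
> 3. For each block $i$, feed $X$ to a new $(2^{h_*},L_{h_*})$-tracker $4\cdot2^{h_*}$ times. Let $\bar\Gamma_i$ be the average output.
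> 4. Return $\widetilde D=2\operatorname{Re}\sum_i\operatorname{Tr}(\bar\Gamma_iX_i)$.

**Lemma B.4 (Estimating the distance).** *Let $0<\eta\le4$, $0<\beta\le1$ and $0<\delta\le1/3$. Algorithm 3 always makes $O\big((M+m\ln(1/\delta))/(\beta^2\eta)\big)$ queries. Each of the following holds with probability at least $1-\delta$.*

1. *If $D\le\eta$, then $\widetilde D\le D+\beta\eta$.*
2. *If $\eta/2\le D\le\eta$, then $\widetilde D\ge D-\beta\eta$.*

*Proof.* By Lemmas B.2 and B.3, the cost is
$$O\Big(\sum_{h\le h_*}4^h(M+mL_h)/\eta\Big)=O\big(4^{h_*}(M+m\ln(1/\delta))/\eta\big).$$

Suppose $D\le\eta$, and let $\theta_i$ be the tracker errors in step 3. By Lemma B.2 and Markov's inequality, $\sum_i\|X_i\|_1(\theta_i-\eta)_+\le\eta$ except with probability $e^{-L_{h_*}}$. On this event,
$$|\widetilde D-2q(X)|\le2^{-h_*}\eta.\tag{B5}$$
Since $2q(X)\le D$, claim 1 follows.

Now suppose also that $D\ge\eta/2$. Initially $q(w)\ge(1+\eta)^2-1\ge q_*$. If all stages succeed, Lemma B.3 shows by induction that after $h$ stages
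$$q(w)\ge(1-384/R_h)^2q_*.$$
The induction step uses $\frac14\cdot384/R_h+96/R_h=384/R_{h+1}$. At the end, $q(w)\ge q_*-2^{-h_*}\eta$ and $\lambda=4^{-h_*}$. Moreover,
$$q(w)=q(X)+2\lambda\eta\operatorname{Re}\operatorname{Tr}X+\lambda^2\eta^2\le q(X)+6\lambda\eta.$$
Thus $q(X)\ge q_*-7\cdot2^{-h_*}\eta$. With (B5), this gives $\widetilde D\ge D-15\cdot2^{-h_*}\eta\ge D-\beta\eta$. The total failure probability is at most $\sum_{h\le h_*}6e^{-L_h}<\delta$. ∎

*Proof of Theorem 2.* All scales in Algorithm 2 satisfy $\eta_a\le4$.

Under $H_0$, claim 1 of Lemma B.4 applies at every scale. Except with total probability $\delta$, we have $\widetilde D_0\le\varepsilon_1+\Delta/3<\tau_0$, and $\widetilde D_a\le\eta_a/4+\eta_a/10<\tau_a$ for all $a\ge1$.

Under $H_1$, some scale satisfies $\eta_a/2\le D\le\eta_a$, and claim 2 applies there. Except with probability $\delta$, it gives $\widetilde D_0\ge\varepsilon_2-\Delta/3>\tau_0$ if $a=0$, and $\widetilde D_a\ge2\eta_a/5>\tau_a$ if $a\ge1$.

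Scale $0$ costs $O((M+m\ln(1/\delta))\varepsilon_2/\Delta^2)$ queries. The other scales together cost
$$O\Big(\sum_{a\ge1}\frac{M+m\ln(1/\delta)+ma}{2^a\varepsilon_2}\Big)=O\Big(\frac{M+m\ln(1/\delta)}{\varepsilon_2}\Big).$$
This is absorbed because $\Delta\le\varepsilon_2$. Every trial makes $O(1/\varepsilon_2)$ queries. ∎

## Appendix C: Lower Bounds

**Theorem C.1.** *For every $G$, a coherent tester for Problem P1.2 makes $N=\Omega(m\varepsilon_2\ln(1/\delta)/\Delta^2)$ queries.*

*Proof.* *The case $m=1$.* Depolarizing channels are covariant under every group. At strength $\lambda$ they have $D=2\lambda(1-d^{-2})$ [3]. Let $\lambda_1,\lambda_2\le2/3$ be the strengths with distances $\varepsilon_1,\varepsilon_2$.

A query can be simulated by tossing a coin of bias $\lambda$ and applying a fixed channel determined by the outcome [19]. Any tester therefore distinguishes the two biases from $N$ tosses. Data processing for the Kullback–Leibler divergence, together with its $\chi^2$ upper bound, gives
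$$\tfrac16\ln\tfrac1\delta\le(1-2\delta)\ln\tfrac{1-\delta}\delta\le N\frac{(\lambda_2-\lambda_1)^2}{\lambda_2(1-\lambda_2)}\le\frac{2N\Delta^2}{\varepsilon_2}.$$

*Hard channels for $m\ge2$.* Let $P_1,\dots,P_m$ be the projectors $I_{\mathcal V_i}\otimes|a\rangle\langle a|$. They commute with $G$ and sum to $I$. Define
$$\mathcal J_l(\rho)=\operatorname{Tr}(P_l\rho)\frac{I-P_l}{\operatorname{Tr}(I-P_l)}.$$
For complex numbers with $|z_l|\le1$, put $K=\sum_lz_lP_l$. The channel
$$\rho\mapsto K\rho K^\dagger+\sum_l(1-|z_l|^2)\mathcal J_l(\rho)$$
is $G$-covariant. If every $z_l=\sqrt{1-p}$, it applies the identity with probability $1-p$, so $D\le2p$. We call this the *null channel*. In general, an input in the range of $P_l$ leaves that range with probability $1-|z_l|^2$, so
$$D\ge2(1-|z_l|^2).\tag{C1}$$

Dilate this channel as $\sum_l(z_lP_l\otimes|0\rangle+w_lV_l)$, where $w_l=\sqrt{1-|z_l|^2}$ and $V_l$ dilates $\mathcal J_l$. We choose the environment subspaces of the $V_l$ orthogonal to each other and to $|0\rangle$. A query whose environment lies in the $l$th subspace is an *$l$-jump*. Purify the tester, and let $O$ be the projector onto its answer $H_0$. This projector does not act on the environments.

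Fix an index $l$ and give all other indices their null values. Regard $(z,w)=(z_l,w_l)$ as independent complex variables. The final vector has the form $\sum_kw^k\Psi_k(z)$, where $\Psi_k$ is a vector-valued polynomial and contains exactly $k$ $l$-jumps. The vectors $O\Psi_k(z)$ are mutually orthogonal. For $|z|\le1$, the probability of answering $H_0$ is therefore
$$P(z)=\sum_k(1-|z|^2)^k\|O\Psi_k(z)\|^2.\tag{C2}$$
By (C1), $P(z)\le\delta$ whenever $1-|z|^2\ge\varepsilon_2/2$. We will use the standard fact that $\ln\|F\|$ is subharmonic for a vector-valued polynomial $F$.

*Large gaps: $\Delta>\varepsilon_1/8$.* Take $p=0$, so that the null channel is the identity. Let $\psi_t$ be the state before query $t$ in the null run. Choose $l$ with $\sum_t\|P_l\psi_t\|^2\le N/m$, and put $\gamma=\min\{1,m/(25N)\}$.

The vector $\Psi_0(1-\gamma)$ is obtained by replacing every query with $I-\gamma P_l$. Let $x_t$ be the null run's vector minus this run's vector before query $t$. The query maps $x_t$ to $(I-\gamma P_l)x_t+\gamma P_l\psi_t$. Convexity on the range of $P_l$ gives, as in Ref. [20],
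$$\|x_{t+1}\|^2\le\|x_t\|^2+\gamma\|P_l\psi_t\|^2.$$
The final difference thus has norm at most $1/5$, and
$$\|O\Psi_0(1-\gamma)\|\ge\sqrt{2/3}-1/5>0.6>\sqrt\delta.$$

By (C2), $\|O\Psi_0(z)\|\le1$ on the unit disk, and $\|O\Psi_0(z)\|\le\sqrt\delta$ for $|z|\le\varrho:=\sqrt{1-\varepsilon_2/2}$. Hence $1-\gamma>\varrho$, and in particular $\gamma=m/(25N)$. The maximum principle on the annulus $\varrho\le|z|\le1$ gives
$$\ln0.6\le\frac{\ln(1-\gamma)}{\ln\varrho}\ln\sqrt\delta\le-\frac\gamma{\varepsilon_2}\ln\frac1\delta,$$
where we used $-\ln\varrho\le\varepsilon_2/2$. Therefore $N\ge m\ln(1/\delta)/(13\varepsilon_2)$. Since $\varepsilon_2<9\Delta$, this is the required bound.

*Small gaps: $\Delta\le\varepsilon_1/8$.* We may assume $\ln(1/\delta)\ge7$, because majority voting reaches this error at a constant-factor cost. Take $p=\varepsilon_1/2$ and $\beta=2\Delta/\varepsilon_1\le1/4$.

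In the null run the expected total number of jumps is $pN$. Choose $l$ for which the expected number of $l$-jumps is at most $pN/m$, and put $k_*=3pN/m$. Define
$$z(\zeta)=\sqrt{1-p}-\sqrt p\,\zeta,\qquad w(\zeta)=\sqrt p+\sqrt{1-p}\,\zeta,$$
$$F(\zeta)=\sum_{k\le k_*}w(\zeta)^k\,O\Psi_k(z(\zeta)).$$
The point $\zeta=0$ is the null run. By Markov's inequality it has more than $k_*$ $l$-jumps with probability at most $1/3$. Hence $\|F(0)\|^2\ge2/3-1/3=1/3$.

On the circle $\zeta=\beta\sqrt p\,e^{\mathrm i\vartheta}$ we have $|z|^2+|w|^2=1+p\beta^2$ and
$$1-|z|^2=p\big(1+2\sqrt{1-p}\,\beta\cos\vartheta-p\beta^2\big).$$
As $p\le1/2$ and $\beta\le1/4$, the last quantity is at least $p/3$ everywhere. It follows that $1\le|w|^2/(1-|z|^2)\le1+3\beta^2$. Comparison with (C2) gives
$$\|F(\zeta)\|^2\le e^{3\beta^2k_*}P(z(\zeta)).$$

On the third of the circle where $\cos\vartheta\ge1/2$, we have $1-|z|^2\ge p(1+\beta/2)=\varepsilon_2/2$, and so $P\le\delta$. Elsewhere $P\le1$. The sub-mean-value inequality for $\ln\|F\|^2$ now yields
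$$-\ln3\le3\beta^2k_*-\frac13\ln\frac1\delta=\frac{18N\Delta^2}{m\varepsilon_1}-\frac13\ln\frac1\delta.$$
Thus $N\ge m\varepsilon_1\ln(1/\delta)/(108\Delta^2)$. Since $\varepsilon_1\ge8\varepsilon_2/9$, the theorem follows. ∎
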